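\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ka}{K_{\mathrm a}}
\newcommand{\pMD}{p_{\mathrm{MD}}}
\newcommand{\pFA}{p_{\mathrm{FA}}}
\newcommand{\pAUE}{p_{\mathrm{AUE}}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Gaussian Multiple Access with Random User Activity:\\ The Overload Region for a Fixed Population and Large Payloads}
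\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $L$ users with individual codebooks and equal peak energy constraints on a Gaussian multiple access channel. The active users form a uniformly chosen subset of random size. We keep $L$ fixed and let the payload grow with the code length, at a rate strictly between the symmetric capacities for $T+1$ and $T$ users. For all codes, we determine exactly which per-user success probabilities can be attained simultaneously at the loads $T,T+1,\dots,L$. This overload region is generated by schemes that admit a fixed pool of users and decode up to $T$ of them jointly. The converse is a finite-length bound that confines the whole success curve to an explicit polytope. It gives the exact tradeoff between missed detection, false alarm and active user error for a class of activity distributions that contains every unimodal one. For independent activity, we obtain the minimum energy-per-bit and show that the margin needed against load fluctuations is of order $\sqrt{L\ln L}$ users, with the exact constant. Some restriction on the distribution is necessary. When at most $T+1$ users are active, a CDMA-type scheme with aligned signatures is optimal on a range of rates at high power, and it can beat every pool. For certain bimodal distributions, a given error level is attainable if and only if a Steiner system exists.
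\end{abstract}

\tableofcontents

\section{Introduction}
Suppose that $L$ users share $n$ uses of a Gaussian multiple access channel (GMAC). When the set of active users is $A$, the receiver observes
\begin{equation}\label{eq:gmac}
\by_A=\sum_{\ell\in A}\bc_\ell(w_\ell)+\bz,\qquad \bz\sim\mc N_n(\boldsymbol 0,\bI).
\end{equation}
The messages $w_\ell$ are independent and uniform on $[M]$, where $M=2^k$. Every user has its own codebook, and all codewords satisfy $\|\bc_\ell(w)\|^2\le nP=kE_b$. The number of active users $\Ka$ has distribution $p$, and $A$ is uniform among the subsets of that size. Independent activity with probability $\alpha$ corresponds to a Binomial $p$.

Liu, Pascual Cobo and Venkataramanan \cite{LPV} gave achievability bounds for this channel, based on i.i.d.\ Gaussian codebooks, spatially coupled codebooks and CDMA. Their finite-length bound covers any $p$. They did not give a converse, so their results leave open how far any of these schemes is from the best code.

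The difficulty lies in overload. Errors are counted per user, so a code earns credit for recovering some of the users when there are too many to recover them all. A designer can try to arrange this with unequal powers, dedicated or overlapping slots, repetition with cancellation, or lattices that align the interference. A converse must cover all of these.

We give such a converse, and match it, in the regime where $L$ is fixed and $n\to\infty$ with $(\ln M)/n\to R$. Write
\[
C(x)=\tfrac12\ln(1+x),\qquad R_t=C(tP)/t .
\]
The symmetric capacities $R_1>R_2>\cdots$ decrease strictly. If $R_{T+1}<R<R_T$, the channel can carry $T$ users but not $T+1$. Our results concern payloads that are large compared with $L$. They do not settle the regime of fixed $k$ and $L\propto n$, which is also studied in \cite{LPV}.

\subsection{Main Contributions}
\begin{enumerate}
\item[i)] Theorem \ref{thm:converse} is a finite-length converse for arbitrary codes. Up to an explicit remainder, the per-user success probability, as a function of the load, lies below a point of a polytope built from $L$ explicit curves.

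\item[ii)] Theorem \ref{thm:exact} gives the exact asymptotic region of success probabilities at loads $T,\dots,L$. It also gives the optimal error probabilities under either of two conditions on $p$. One of them holds whenever $p$ is unimodal, and whenever $p$ has no mass on $1,\dots,T-1$.

For unimodal $p$, Corollary \ref{cor:capacity} gives the $\epsilon$-capacity and the minimum energy-per-bit. For Binomial $p$ and error $\epsilon\in(0,1)$, Corollary \ref{cor:second} shows that the channel must be able to carry
\[
\alpha(1-\epsilon)L+(1+o(1))\sqrt{\alpha(1-\alpha)(1-\epsilon)L\ln L}
\]
users, where $L\to\infty$ after $n\to\infty$.

\item[iii)] Theorem \ref{thm:cdma} treats every $p$ with $\Ka\le T+1$. At high power and at rates slightly above $R_{T+1}$, the optimal error is the value of an extremal problem on hypergraphs, and a CDMA-type scheme attains it. By Corollary \ref{cor:steiner}, this problem contains the existence problem for Steiner systems. One instance, with $157$ users, asks whether there is a projective plane of order $12$.
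\end{enumerate}

Table \ref{tab:summary} lists the assumptions of each result.

\begin{table}[t]
\centering
\begin{tabular}{|p{2.3cm}|p{3.1cm}|p{4.6cm}|p{4cm}|}
\hline
& Theorem \ref{thm:converse} & Theorem \ref{thm:exact} & Theorem \ref{thm:cdma}\\ \hline
Regime & Any $n,L,M,P$ & $L$ fixed, $n\to\infty$, \newline $R_{T+1}<R<R_T$ & $L$ fixed, $n\to\infty$, $P$ large, $R$ slightly above $R_{T+1}$\\ \hline
Activity & All loads & All loads $\ge T$, or $p$ with \textbf{(A1)} or \textbf{(A2)} & Any $p$ with $\Ka\le T+1$\\ \hline
Optimal scheme & (Converse only) & One pool, joint decoding & CDMA, zero forcing\\ \hline
\end{tabular}
\caption{Scope of the main results.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

\paragraph{Per-user errors and random activity}
The per-user formulation is due to Polyanskiy \cite{Pol}. Bounds for a known number of users appear in \cite{Pol,ZPT,HRV}. Ngo et al.\ \cite{Ngo} gave an achievability bound for unsourced access with a random number of users, which \cite{LPV} adapts to individual codebooks. Chen, Chen and Guo \cite{CCG} found the first-order capacity for a growing population with independent activity and vanishing joint error. We are not aware of an earlier exact result for \eqref{eq:gmac} with a finite population, random activity and nonvanishing per-user error.

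\paragraph{Layered random access}
The closest earlier converse is that of Minero, Franceschetti and Tse \cite{MFT}. In their model, users split their data into streams, and prescribed streams must be decoded reliably for each active set. They bound the sum of the rates along a growing sequence of $K$ active users by $C(KP)$, and determine the symmetric Gaussian throughput to within one bit. We borrow two ideas from their proof: removing an interferer cannot hurt, and users can be cancelled in reverse order with the help of side information. We apply both to each realization of the messages and the noise. This requires a sum-rate strong converse, which we prove directly in the form we need. Strong converses for the GMAC appear in \cite{FT,HY}.

\paragraph{Multipacket reception and erasure codes}
The scheme that we prove optimal is not new. It combines access barring with the reception of up to $T$ packets, as in \cite{GVS,OP}. One constraint of our polytope is an analogue of the area theorem for erasure codes \cite{AKtB}. The remaining structure comes from a deletion and contraction argument, in the style of matroid theory. Section \ref{sec:cdma} uses the idea of interference alignment \cite{CJ}.

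\subsection{Performance Metrics}
The decoder outputs $\hat w_\ell\in[M]\cup\{\emptyset\}$ for each user, where $\emptyset$ means ``silent''. Let $\hat A=\{\ell:\hat w_\ell\ne\emptyset\}$. With the convention $0/0=0$, the probabilities of missed detection, false alarm and active user error from \cite{LPV} are
\[
\pMD=\E\frac{|A\setminus\hat A|}{|A|},\qquad
\pFA=\E\frac{|\hat A\setminus A|}{|\hat A|},\qquad
\pAUE=\E\frac{|\{\ell\in A\cap\hat A:\hat w_\ell\ne w_\ell\}|}{|A|}.
\]
As in \cite{LPV}, the \emph{total error} is $\max\{\pMD,\pFA\}+\pAUE$, and a code may depend on a shared time-sharing variable. The energy constraint applies for each value of this variable.

The \emph{success curve} $s(K)$, for $K\in[L]$, is the expected fraction of active users with $\hat w_\ell=w_\ell$, given $\Ka=K$. Thus
\begin{equation}\label{eq:error_curve}
\pMD+\pAUE=F(L)-\langle p,s\rangle,\quad\text{where}\quad F(t)=\sum_{K=1}^t p(K),\quad \langle p,s\rangle=\sum_{K=1}^Lp(K)s(K).
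\end{equation}
A \emph{rate-$R$ sequence} is a sequence of codes with $L,P$ fixed, $n\to\infty$ and $(\ln M)/n\to R>0$. We write $\epsilon^*(P,R)$ for the infimum, over rate-$R$ sequences, of the $\limsup$ of the total error.

\paragraph{Notation}
We use $[a]=\{1,\dots,a\}$ and $[a:b]=\{a,\dots,b\}$. Inequalities between curves are pointwise. We call $p$ \emph{unimodal} if the sequence $p(1),\dots,p(L)$ is first nondecreasing and then nonincreasing. Either part may be empty.

\section{Finite-Length Converse Bound}

\subsection{Pool Curves}
Let $1\le t\le m\le L$. Mark $m$ of the $L$ users, and list all users in a uniformly random order. Define $u_{m,t}(K)$ as the probability that the $K$th user is one of the first $t$ marked users. Explicitly,
\begin{equation}\label{eq:pool}
u_{m,t}(K)=\frac mL\sum_{j=0}^{t-1}\binom{m-1}{j}\binom{L-m}{K-1-j}\Big/\binom{L-1}{K-1}.
\end{equation}
This is the success curve of an ideal system that admits a pool of $m$ users and decodes them whenever at most $t$ are active. The sum in \eqref{eq:pool} is the probability that $K-1$ other users include fewer than $t$ marked ones, so $u_{m,t}$ is nonincreasing. Moreover,
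\begin{equation}\label{eq:pool_facts}
u_{m,t}(1)=\frac mL,\qquad \sum_{K=1}^Lu_{m,t}(K)=t,\qquad u_{L,t}(K)=\ind\{K\le t\}.
\end{equation}

For $T\in[L]$, let $\mc P_T$ be the polytope of curves
\begin{equation}\label{eq:polytope}
f(K)=\sum_{t=1}^{T-1}x_t\,\ind\{K\le t\}+\sum_{m=T}^Ly_m\,u_{m,T}(K)
\end{equation}
whose coefficients $x_t,y_m\ge0$ satisfy
\begin{equation}\label{eq:constraints}
\sum_t t\,x_t+T\sum_m y_m\le T,\qquad \sum_t x_t+\sum_m\frac mL\,y_m\le1 .
\end{equation}
By \eqref{eq:pool_facts}, these constraints say that $\sum_Kf(K)\le T$ and $f(1)\le1$. We set $\mc P_0=\{0\}$.

\subsection{A Bound for All Codes}

\begin{thm}[Finite-length converse]\label{thm:converse}
Let $0\le T<L$ and $\theta\in(0,1]$. For every code for \eqref{eq:gmac}, there is a curve $f\in\mc P_T$ such that $s(K)\le f(K)+\delta$ for all $K\in[L]$, where
\begin{equation}\label{eq:delta}
\delta=\frac{2(1+L\sqrt P)^2}{\theta^{3/2}\sqrt n}+\left(\frac{L2^L}{M}\right)^{T+1}\exp\Big(nC\big((T+1)P\big)+\tfrac32n\theta\Big).
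\end{equation}
This holds even if the decoder is told the active set.
\end{thm}
\begin{proof}
The proof is given in Section \ref{sec:proof_converse}. Each realization of the messages and the noise determines a combinatorial rule that describes which users are decodable. With probability at least $1-\delta$, this rule has no chain of $T+1$ users that can be cancelled one after another. We show that the curve of any such rule lies below a point of $\mc P_T$.
\end{proof}

\paragraph{Remarks}
\begin{enumerate}
\item Along a rate-$R$ sequence with $R>R_{T+1}$, any fixed $\theta\in(0,1]$ with $\frac32\theta<(T+1)(R-R_{T+1})$ gives $\delta=O(n^{-1/2})$.
\item The theorem is stronger than monotonicity combined with the area constraint $\sum_Kf(K)\le T$. For $L=4$ and $T=2$, those two conditions allow $f(3)=2/3$. The pool curves are $(1,1,0,0)$, $(\frac34,\frac34,\frac12,0)$ and $(\frac12,\frac12,\frac12,\frac12)$, so $f(3)\le1/2$ on $\mc P_2$.
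\end{enumerate}

\section{Exact Asymptotic Limits}

\subsection{Random Coding for a Pool}\label{sec:pool_scheme}
Fix $1\le T\le m\le L$ and $R<R_T$. The first $L$ channel uses carry pilots. If user $\ell$ is active, it sends $n^{1/4}$ in channel use $\ell$. A threshold test then recovers $A$ with probability tending to one.

Only users $1,\dots,m$ send data. Choose $P'<P$ with $jR<C(jP')$ for all $j\le T$. Draw their codewords, of length $n-L$, with i.i.d.\ $\mc N(0,P')$ entries. A codeword whose energy exceeds $nP-\sqrt n$ is replaced by zero, which has vanishing probability. If at most $T$ of these users are active, the receiver decodes them jointly. Each remaining active user is declared silent with probability $\beta\in[0,1]$, and is otherwise assigned message $1$.

\begin{lem}\label{lem:pool}
This construction gives a rate-$R$ sequence with $s\to u_{m,T}$, $\pFA\to0$, $\pMD\to\beta e_m$ and $\pAUE\to(1-\beta)e_m$, where $e_m=F(L)-\langle p,u_{m,T}\rangle$.
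\end{lem}
\begin{proof}
For each set of at most $T$ pool users, the rates $(R,\dots,R)$ lie strictly inside the GMAC capacity region at power $P'$. The ensemble-average error probability for that set therefore vanishes \cite[Sec.~15.3]{CT}. There are finitely many sets, so some choice of codebooks works for all of them. A guessed message is right with probability $1/M\to0$. The limits now follow from \eqref{eq:pool} and \eqref{eq:error_curve}.
\end{proof}

\subsection{The Overload Region and the Optimal Error}
The success probability and the error of the best pool are
\begin{equation}\label{eq:UT}
U_T=\max_{T\le m\le L}\langle p,u_{m,T}\rangle,\qquad \epsilon_T=F(L)-U_T,
\end{equation}
with $U_0=0$. Taking $m=L$ shows that $U_T\ge F(T)$. We use the following two conditions on $p$.

\medskip
\noindent\textbf{(A1)} $F(t)/t\le U_T/T$ for all $t\in[T-1]$.

\noindent\textbf{(A2)} For some $a\ge0$, we have $F(t)\le F(T)+a(t-T)$ for all $t\in[0:L]$.

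\medskip
\noindent Condition \textbf{(A1)} says that light loads are not too likely. It allows any number of modes above $T$. Condition \textbf{(A2)} says that $F$ meets its concave envelope at $T$.

\begin{thm}[Exact limits]\label{thm:exact}
Let $1\le T<L$ and $R_{T+1}<R<R_T$.
\begin{enumerate}
\item[(1)] Given $\sigma_T,\dots,\sigma_L$, there is a rate-$R$ sequence with $\liminf s(K)\ge\sigma_K$ for all $K\in[T:L]$ if and only if, for some probability vector $(y_T,\dots,y_L)$,
\[
\sigma_K\le\sum_{m=T}^Ly_m\,u_{m,T}(K)\quad\text{for all }K\in[T:L].
\]
\item[(2)] For every $p$,
\[
\epsilon_T-\max_{0\le t<T}\Big(F(t)-\frac tTU_T\Big)\ \le\ \epsilon^*(P,R)\ \le\ \epsilon_T .
\]
\item[(3)] If \textbf{(A1)} or \textbf{(A2)} holds, then $\epsilon^*(P,R)=\epsilon_T$. In this case, nonnegative targets $(\epsilon_{\rm MD},\epsilon_{\rm FA},\epsilon_{\rm AUE})$ for the limits of $(\pMD,\pFA,\pAUE)$ can be met if and only if $\epsilon_{\rm MD}+\epsilon_{\rm AUE}\ge\epsilon_T$.
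\item[(4)] Every unimodal $p$ satisfies \textbf{(A1)} or \textbf{(A2)}.
\end{enumerate}
\end{thm}

\begin{proof}
All the achievability claims follow from Lemma \ref{lem:pool}, with time-sharing over $m$ in part (1). For the converses, Theorem \ref{thm:converse} and the compactness of $\mc P_T$ show that every limit point of the success curves lies below some $f\in\mc P_T$.

\emph{Part (1).} For $K\ge T$, the first sum in \eqref{eq:polytope} vanishes. Also $\sum_my_m\le1$ by \eqref{eq:constraints}, and the $y_m$ may be increased until they sum to one.

\emph{Part (2).} By \eqref{eq:constraints}, we have $\sum_my_m\le1-\sum_ttx_t/T$ and $\sum_tx_t\le1$. Hence
\[
\langle p,f\rangle\le\sum_tx_tF(t)+U_T\sum_my_m\le U_T+\sum_tx_t\Big(F(t)-\frac tTU_T\Big)\le U_T+\max_{0\le t<T}\Big(F(t)-\frac tTU_T\Big).
\]
Through \eqref{eq:error_curve}, this bounds $\pMD+\pAUE$ from below, and the total error is at least as large.

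\emph{Part (3).} It suffices to show that $\langle p,f\rangle\le U_T$. Under \textbf{(A1)}, the maximum in the last display is zero. For \textbf{(A2)}, note that $f$ is nonincreasing with values in $[0,1]$. So $f(K)=\prob(J\ge K)$ for a random variable $J\in[0:L]$, and $\E J=\sum_Kf(K)\le T$. Therefore
\[
\langle p,f\rangle=\E F(J)\le F(T)+a(\E J-T)\le F(T)\le U_T.
\]

\emph{Part (4).} Let $a=\min\{p(T),F(T)/T\}$ and $G(t)=F(t)-at$. The set $\{K\in[L]:p(K)\ge a\}$ is an interval containing $T$. On $[0:T]$, the function $G$ is thus first decreasing and then nondecreasing. Since $G(0)=0\le G(T)$, we get $G(t)\le G(T)$ for all $t\le T$.

If $a=F(T)/T$, this reads $F(t)/t\le F(T)/T\le U_T/T$, which is \textbf{(A1)}. Otherwise $a=p(T)<F(T)/T$, so $p(K)>p(T)$ for some $K<T$. By unimodality, $p(K)\le a$ for all $K>T$. Then $G(t)\le G(T)$ for $t>T$ as well, which gives \textbf{(A2)}.
\end{proof}

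\paragraph{Remarks}
\begin{enumerate}
\item Under \textbf{(A1)} or \textbf{(A2)}, the optimal error depends on $(P,R)$ only through $T$. Spare capacity that falls short of one more user has no value.
\item The lower bounds use only $R>R_{T+1}$. For $R>R_1$, Theorem \ref{thm:converse} gives $\epsilon^*\ge\epsilon_0=F(L)$.
\item The bounds on $\langle p,f\rangle$ hold for any nonnegative weights in place of $p$. With the weights $Kp(K)$, they show that a pool maximizes the expected number of decoded users whenever $Kp(K)$ is unimodal.
\end{enumerate}

\subsection{Capacity and Minimum Energy-per-Bit}

\begin{cor}[$\epsilon$-capacity]\label{cor:capacity}
Let $p$ be unimodal, let $0\le\epsilon<F(L)$, and put $T_\epsilon=\min\{T\in[L]:\epsilon_T\le\epsilon\}$. Then
\[
\sup\{R:\epsilon^*(P,R)\le\epsilon\}=\frac{\ln(1+T_\epsilon P)}{2T_\epsilon}.
\]
If instead $k/n\to\rho>0$ is fixed, the infimum of the values of $E_b/N_0$ for which $\epsilon^*\le\epsilon$ is
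\[
\frac{2^{2\rho T_\epsilon}-1}{2\rho T_\epsilon}.
\]
\end{cor}
\begin{proof}
Since $\epsilon_L=0$, the integer $T_\epsilon$ is well defined. For $R<R_{T_\epsilon}$, Lemma \ref{lem:pool} gives $\epsilon^*\le\epsilon$. For $R>R_{T_\epsilon}$, the converse with $T=T_\epsilon-1$ gives $\epsilon^*\ge\epsilon_{T_\epsilon-1}>\epsilon$. The second formula follows from $R=\rho\ln2$, $N_0=2$ and $E_b/N_0\to P/(2\rho)$.
\end{proof}

\begin{cor}[Cost of load fluctuations]\label{cor:second}
Fix $\alpha,\epsilon\in(0,1)$, and let the users be active independently with probability $\alpha$. As $L\to\infty$,
\[
T_\epsilon=\alpha(1-\epsilon)L+(1+o(1))\sqrt{\alpha(1-\alpha)(1-\epsilon)L\ln L}.
\]
\end{cor}
\begin{proof}
Let $B_m$ be the number of active users in a pool of size $m$. By symmetry, $\E[B_m/\Ka]=F(L)m/L$, where $F(L)=1-(1-\alpha)^L$. The error of the pool is therefore
\[
e_m=F(L)\Big(1-\frac mL\Big)+\E\Big[\frac{B_m}{\Ka}\ind\{B_m>T\}\Big].
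\]
The last term lies between $\frac TL\prob(B_m>T)$ and $\prob(B_m>T)$. We use the Binomial estimate
\[
\prob\Big(B_m>\alpha m+\zeta\sqrt{\alpha(1-\alpha)m}\Big)=e^{-(1+o(1))\zeta^2/2},
\]
valid when $\zeta\to\infty$ and $\zeta=o(m^{1/6})$ \cite[Sec.~VII.6]{Feller}. Put $m_0=(1-\epsilon)L$ and $v=\alpha(1-\alpha)m_0$, and fix $\eta\in(0,1)$.

For the upper bound, take $m=\lceil m_0+\sqrt L\rceil$ and $T=\lceil\alpha m+(1+\eta)\sqrt{v\ln L}\rceil$. For large $L$, we have $T\le m$ and
\[
e_m\le\epsilon-L^{-1/2}+L^{-(1+\eta)^2/2+o(1)}\le\epsilon .
\]

For the lower bound, take $T=\lfloor\alpha m_0+(1-\eta)\sqrt{v\ln L}\rfloor$. For large $L$, every pool has $e_m>\epsilon$:
\begin{itemize}
\item If $m\le m_0-1$, then $e_m\ge F(L)(\epsilon+1/L)>\epsilon$.
\item If $m_0-1<m\le m_0+L^{1/2+\eta/4}$, then $\prob(B_m>T)\ge\prob(B_{\lfloor m_0\rfloor}>T)$. Since $(1-\eta)^2\le1-\eta$,
\[
e_m\ge\epsilon-L^{-1/2+\eta/4}-(1-\alpha)^L+L^{-1/2+\eta/2+o(1)}>\epsilon .
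\]
\item For larger $m$, Chebyshev's inequality gives $\prob(B_m\le T)\to0$ uniformly, so $e_m\to1$.
\end{itemize}
Thus $\epsilon_T>\epsilon$. Finally, $\epsilon_t$ is nonincreasing in $t$, because $u_{m,t}\le u_{m,t+1}$ for $m>t$ and $u_{t,t}\equiv t/L$. Hence $T_\epsilon>T$.
\end{proof}

The margin exceeds the usual order $\sqrt L$ because an outage loses the whole pool. The optimal design spends almost all of its error budget on barring users, and keeps the outage probability near $L^{-1/2}$.

\subsection{Numerical Results}
Take $L=100$, $\alpha=0.7$ and $\epsilon=0.01$, which are the values used for the finite-length curves in the final comparison of \cite{LPV}. Here $\prob(\Ka>80)\approx0.0089$ and $\prob(\Ka>79)\approx0.016$. With $T=79$, every pool with $m\le99$ also has error above $0.01$. Hence $T_\epsilon=80$, while the first-order term of Corollary \ref{cor:second} is $69.3$.

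At a mean load of $\alpha L\rho=2.4$ bits per channel use, Corollary \ref{cor:capacity} gives a minimum $E_b/N_0$ of $9.0$ dB. The first-order term alone would give $7.4$ dB. In the large-payload limit, no code can recover this difference.

\section{CDMA-Type Coding for Other Activity Distributions}\label{sec:cdma}
Both \textbf{(A1)} and \textbf{(A2)} can fail when $p$ has a dip near $T$. A different scheme can then be strictly better than every pool.

\subsection{CDMA-Type Coding Scheme}
The CDMA scheme of \cite{LPV} gives each user one signature sequence. We give user $\ell$ a $d\times r$ signature matrix $\bS_\ell$, where $d$ and $r$ do not depend on $n$. The user splits its message into $r$ parts and encodes each with a single-user code. These codewords form the rows of a matrix $\bX_\ell$. After the pilots of Section \ref{sec:pool_scheme}, the user sends $\mathrm{vec}(\bS_\ell\bX_\ell)$. The receiver applies zero forcing, followed by single-user decoding.

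The linear dependencies among the signatures are prescribed by a hypergraph. Call a family $\mc H$ of nonempty subsets of $[L]$ a \emph{$T$-cover} if every set of $T+1$ users contains a member of $\mc H$. A user $\ell\in A$ is \emph{free} in $A$ if there is no $H\in\mc H$ with $\ell\in H\subseteq A$. Define
\[
V_T=\max_{T\text{-covers }\mc H}\ \E\,\frac{|\{\ell\in A:\ell\text{ is free in }A\}|}{|A|}.
\]

\subsection{Asymptotic Error Analysis}

\begin{thm}[Optimality of aligned CDMA]\label{thm:cdma}
Let $1\le T<L$.
\begin{enumerate}
\item[(1)] For all $p$, all $P$ and all $R>R_{T+1}$, we have $\epsilon^*(P,R)\ge F(L)-V_T$.
\item[(2)] Suppose that $p$ is supported on $[0:T+1]$. For every sufficiently large $P$, there is an $R^+\in(R_{T+1},R_T]$ such that $\epsilon^*(P,R)=F(L)-V_T$ for $R_{T+1}<R<R^+$. The CDMA-type scheme attains this value.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{sec:proof_cdma}.
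\end{proof}

A Steiner system $S(T-1,b,L)$ is a family of $b$-subsets of $[L]$, called blocks, such that every $(T-1)$-set lies in exactly one block \cite{CD}.

\begin{cor}[Steiner systems]\label{cor:steiner}
Let $2\le T\le b$ and $L\ge2b-T+2$. Put $N=L-T+1$ and $h=b-T+1$. Let $p=q/Z$, where $Z$ is the normalizing constant and $q$ is supported on $[T+1]$ with
\[
q(1)=\dots=q(T-1)=2L^T,\qquad q(T)=N-2h,\qquad q(T+1)=N-1 .
\]
Define
\[
\epsilon_{\rm St}=1-\frac1Z\Big[2L^T(T-1)+\frac{(N-h)^2}N\Big].
\]
Then $\epsilon_{\rm St}<\epsilon_T$. Moreover, there exist $P$ and $R\in(R_{T+1},R_T)$ with $\epsilon^*(P,R)\le\epsilon_{\rm St}$ if and only if a Steiner system $S(T-1,b,L)$ exists.
\end{cor}
\begin{proof}
See Section \ref{sec:proof_steiner}.
\end{proof}

For $(T,b,L)=(3,3,7)$, the Fano plane gives an optimal code that beats every pool. So Theorem \ref{thm:exact}(3) is false without a condition on $p$. For $(T,b,L)=(3,13,157)$, the Steiner system is a projective plane of order $12$.

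\section{Proof of Theorem \ref{thm:converse}}\label{sec:proof_converse}

\subsection{Preliminaries}
A \emph{rule} $\Gamma$ on a set $\mc V$ of $L$ users assigns to each $D\subseteq\mc V$ a set $\Gamma(D)\subseteq\mc V\setminus D$, in such a way that
\begin{equation}\label{eq:antitone}
D\subseteq D'\quad\Longrightarrow\quad\Gamma(D')\subseteq\Gamma(D).
\end{equation}
We think of $\Gamma(D)$ as the users that are decodable when $D$ interferes. A \emph{chain} is a sequence $v_1,\dots,v_j$ with $v_i\in\Gamma(\{v_1,\dots,v_{i-1}\})$ for all $i$. The \emph{depth} of $\Gamma$ is the largest length of a chain. For a uniformly random ordering $\pi$ of $\mc V$, put
\[
s_\Gamma(K)=\prob\big(\pi_K\in\Gamma(\{\pi_1,\dots,\pi_{K-1}\})\big).
\]
Let $\mc C^L_T$ be the convex cone generated by the curves $u_{m,t}$ for $L$ users with $t\le T$. In particular, $\mc C_0^L=\{0\}$.

\begin{prop}\label{prop:cone}
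For every rule of depth at most $T$ on $L$ users, there is an $f\in\mc C^L_T$ with
\[
s_\Gamma\le f,\qquad \sum_Kf(K)\le T,\qquad f(1)\le1 .
\]
If $T\le L$, then $f\in\mc P_T$.
\end{prop}

The proof rests on two identities. Write $u'_{m,t}$ for the pool curves of $L-1$ users. For $g\in\reals^{L-1}$, let
\[
\mathsf Sg=\big(g(1),g(1),g(2),\dots,g(L-1)\big)\in\reals^L .
\]

\begin{lem}[Pool identities]\label{lem:identities}
For $1\le t\le m\le L-1$,
\begin{align}
(m+1)\,u_{m,t}&=(m-t)\,u_{m+1,t}+t\,u_{m+1,t+1},\label{eq:id1}\\
(m+1)(L-1-m+t)\,\mathsf Su'_{m,t}&=tL\,u_{m+1,t+1}+(L-1-m)(m-t)\,\mathsf Su'_{m+1,t}.\label{eq:id2}
\end{align}
The last term of \eqref{eq:id2} is absent when $m=L-1$. Consequently, $\mathsf S\,\mc C^{L-1}_{T-1}\subseteq\mc C^L_T$.
\end{lem}
\begin{proof}
Start with $m+1$ marked users and unmark one of them uniformly at random. Each of the first $t$ marked users remains among the first $t$ with probability $m/(m+1)$. The next one joins them with probability $t/(m+1)$. Hence
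\[
(m+1)u_{m,t}=m\,u_{m+1,t}+t\,(u_{m+1,t+1}-u_{m+1,t}),
\]
which is \eqref{eq:id1}.

For $K\ge2$, conditioning on whether the first user is marked gives
\[
L\,u_{m+1,t+1}(K)=(m+1)\,u'_{m,t}(K-1)+(L-1-m)\,u'_{m+1,t+1}(K-1).
\]
Multiply by $t$. If $m<L-1$, substitute $t\,u'_{m+1,t+1}=(m+1)u'_{m,t}-(m-t)u'_{m+1,t}$, which is \eqref{eq:id1} for $L-1$ users. This proves \eqref{eq:id2} for $K\ge2$. At $K=1$, by \eqref{eq:pool_facts}, equation \eqref{eq:id2} reduces to the identity
\[
(L-1-m+t)m=t(L-1)+(L-1-m)(m-t).
\]

In \eqref{eq:id2}, the coefficient on the left is positive and those on the right are nonnegative. Downward induction from $m=L-1$ therefore gives $\mathsf Su'_{m,t}\in\mc C^L_{t+1}$ for all $m$. The last claim follows by linearity.
\end{proof}

We prove the first part of Proposition \ref{prop:cone} by induction on $T$, for all $L$ at once. If $T=0$, then $\Gamma(\emptyset)$ is empty and $s_\Gamma=0$. Now let $T\ge1$ and assume the claim for $T-1$.

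\subsection{A Special Case}
Suppose that $\Gamma(\emptyset)=\mc V$, so that $s_\Gamma(1)=1$. If $L=1$, take $f=u_{1,1}$. Otherwise, for each $v\in\mc V$, define a rule on $\mc V\setminus\{v\}$ by
\[
\Gamma_v(D)=\Gamma(D\cup\{v\}).
\]
Placing $v$ in front of a chain of $\Gamma_v$ gives a chain of $\Gamma$. So $\Gamma_v$ has depth at most $T-1$. Apply the induction hypothesis to each $\Gamma_v$ and average over $v=\pi_1$. This gives a curve $g\in\mc C^{L-1}_{T-1}$ with
\[
s_\Gamma(K)\le g(K-1)\ \text{ for }K\ge2,\qquad \sum_Kg(K)\le T-1,\qquad g(1)\le1 .
\]
Take
\[
f=\big(1,g(1),\dots,g(L-1)\big)=\mathsf Sg+\big(1-g(1)\big)u_{L,1}.
\]
By Lemma \ref{lem:identities}, $f\in\mc C^L_T$. It satisfies the three required inequalities.

\subsection{The General Case}
Let $\mc G=\Gamma(\emptyset)$ and $m=|\mc G|$. If $m=0$, take $f=0$. Otherwise, by \eqref{eq:antitone}, $\Gamma$ restricts to a rule $\Gamma'$ on $\mc G$ with $\Gamma'(\emptyset)=\mc G$ and depth at most $T$. The special case gives a curve $g\in\mc C^m_T$ for $\Gamma'$.

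Let $\tau_1<\dots<\tau_m$ be the positions of the users of $\mc G$ in $\pi$. These positions are independent of the relative order of those users. If $\pi_K\in\Gamma(\{\pi_1,\dots,\pi_{K-1}\})$, then $\pi_K\in\mc G$ and $\pi_K\in\Gamma'(\mc G\cap\{\pi_1,\dots,\pi_{K-1}\})$. Hence
\[
s_\Gamma(K)\le\sum_{i=1}^m\prob(\tau_i=K)\,s_{\Gamma'}(i)\le\sum_{i=1}^m\prob(\tau_i=K)\,g(i)=:f(K).
\]
The linear map $g\mapsto f$ sends the curve $u_{j,t}$ for $m$ users to the curve $u_{j,t}$ for $L$ users, as one sees by marking $j$ users of $\mc G$. So $f\in\mc C^L_T$. Also $\sum_Kf(K)=\sum_ig(i)\le T$ and $f(1)=\frac mLg(1)\le1$. This completes the induction.

Finally, let $1\le T\le L$. Identity \eqref{eq:id1} replaces any generator with $m<L$ and $t<T$ by a nonnegative combination of generators with larger $m$. After finitely many steps, only generators with $m=L$ or $t=T$ remain. Thus $f$ has the form \eqref{eq:polytope}, and $f\in\mc P_T$. This proves Proposition \ref{prop:cone}. \qed

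\paragraph{Remark (erasure codes)}
Given a $T\times L$ parity-check matrix with $1\le T<L$, let $\Gamma(D)$ be the set of columns outside the span of those in $D$. This is a rule of depth at most $T$, and it describes which erased symbols can be recovered. For independent erasures with a common probability, the weights $Kp(K)$ are unimodal. Proposition \ref{prop:cone} and the proof of Theorem \ref{thm:exact} therefore give the following. Over a field with at least $L$ elements, the symbol erasure probability of linear $[L,L-T]$ codes is minimized, for some $m$, by an $[m,m-T]$ MDS code together with $L-m$ uncoded symbols. The optimality of MDS codes for block errors is shown in \cite{FOK}.

\subsection{From Codes to Rules}
Fix the time-sharing variable and any randomness in the decoder. Draw messages for all $L$ users and a single noise vector $\bz$. Then \eqref{eq:gmac} defines $\by_A$ for every $A$ simultaneously. The decoder may depend on $A$. Define
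\begin{equation}\label{eq:random_rule}
\Gamma(D)=\big\{v\notin D:\ \text{for some }A\supseteq D\cup\{v\},\text{ the decoder outputs }\hat w_v=w_v\text{ on }\by_A\big\}.
\end{equation}
This random map satisfies \eqref{eq:antitone}, so it is a rule. Taking $A=D\cup\{v\}$ shows that
\begin{equation}\label{eq:code_rule}
s(K)\le\E\,s_\Gamma(K).
\end{equation}

\begin{lem}\label{lem:depth}
The rule \eqref{eq:random_rule} has depth greater than $T$ with probability at most $\delta$.
\end{lem}
\begin{proof}
Put $t=T+1$ and $\bx_\ell=\bc_\ell(w_\ell)$.

\emph{A common ellipsoid.} Let
\[
\bQ=\frac1{LP}\sum_\ell\E[\bx_\ell\bx_\ell^\top],\qquad \bSigma=\bI+\theta\bQ,\qquad \langle\bx,\by\rangle_*=\bx^\top\bSigma^{-1}\by .
\]
Then $\tr\bQ\le n$, $\bSigma\succeq\bI$ and $\det\bSigma\le e^{n\theta}$. Define
\[
\Delta=\big|\|\bz\|^2-n\big|+2\sum_\ell|\langle\bx_\ell,\bz\rangle_*|+\sum_{\ell\ne j}|\langle\bx_\ell,\bx_j\rangle_*| .
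\]
We have $\E(\|\bz\|^2-n)^2=2n$ and $\E\langle\bx_\ell,\bz\rangle_*^2\le nP$. By independence of the messages, and since $\lambda^2/(1+\theta\lambda)^2\le\lambda/\theta$ for $\lambda\ge0$,
\[
\sum_{\ell\ne j}\E\langle\bx_\ell,\bx_j\rangle_*^2\le L^2P^2\tr\big[(\bSigma^{-1}\bQ)^2\big]\le L^2P^2n/\theta .
\]
The Cauchy--Schwarz inequality now gives
\[
\E\Delta\le\sqrt{2n}+2L\sqrt{nP}+L^2P\sqrt{n/\theta}\le2(1+L\sqrt P)^2\sqrt{n/\theta}.
\]
By Markov's inequality, $\prob(\Delta>n\theta)$ is at most the first term of \eqref{eq:delta}.

If $\Delta\le n\theta$, then $\|\bz\|^2\ge n(1-\theta)$, and every $\by_D$ with $|D|=t$ lies in the ellipsoid
\[
\mc E=\{\by:\langle\by,\by\rangle_*\le n(1+tP+\theta)\}.
\]
A ball of radius $\sqrt{na}$ in $\reals^n$ has volume at most $(2\pi ea)^{n/2}$. Hence
\[
\mathrm{vol}(\mc E)\le(2\pi e)^{n/2}e^{nC(tP)+n\theta}.
\]

\emph{Cancellation along a chain.} Suppose that $\Gamma$ has a chain $v_1,\dots,v_t$. Then there are sets $A_i\supseteq\{v_1,\dots,v_i\}$ such that $v_i$ is decoded correctly from $\by_{A_i}$ for each $i$. There are at most $(L2^L)^t$ choices of these users and sets. Fix one choice, let $\mc B$ be the event that all $t$ decisions are correct, and put $D=\{v_1,\dots,v_t\}$. We have
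\[
\by_{A_i}=\by_D+\sum_{\ell\in A_i\setminus D}\bx_\ell-\sum_{\ell\in D\setminus A_i}\bx_\ell,\qquad D\setminus A_i\subseteq\{v_{i+1},\dots,v_t\}.
\]
Condition on the messages of the users outside $D$. Run the decoder on the right side for $i=t,t-1,\dots,1$, using the earlier decisions in the last sum. This defines a map $\phi:\reals^n\to[M]^t$ such that $\phi(\by_D)=(w_{v_1},\dots,w_{v_t})$ on $\mc B$.

Where $\|\bz\|^2\ge n(1-\theta)$, the noise density is at most $(2\pi e)^{-n/2}e^{n\theta/2}$. The sets $\phi^{-1}(w)$ are disjoint, so
\[
\prob(\mc B,\ \Delta\le n\theta)\le\frac1{M^t}\sum_{w\in[M]^t}\mathrm{vol}\big(\mc E\cap\phi^{-1}(w)\big)\,\frac{e^{n\theta/2}}{(2\pi e)^{n/2}}\le\frac{e^{nC(tP)+3n\theta/2}}{M^t}.
\]
This bound does not depend on the conditioning. A union bound over the $(L2^L)^t$ choices gives the second term of \eqref{eq:delta}.
\end{proof}

To finish the proof of Theorem \ref{thm:converse}, assign to each rule of depth at most $T$ a curve $f_\Gamma\in\mc P_T$ from Proposition \ref{prop:cone}. Put $f_\Gamma=0$ for all other rules. Since $\mc P_T$ is convex and contains $0$, the average $f=\E f_\Gamma$ belongs to $\mc P_T$. This average includes the time-sharing variable and the decoder's randomness. By \eqref{eq:code_rule} and Lemma \ref{lem:depth}, $s\le f+\delta$. \qed

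\section{Proof of Theorem \ref{thm:cdma}}\label{sec:proof_cdma}

\subsection{Rules and Covers}

\begin{lem}\label{lem:covers}
$V_T$ is the maximum of $\langle p,s_\Gamma\rangle$ over rules on $[L]$ of depth at most $T$.
\end{lem}
\begin{proof}
Given a $T$-cover, let $\Gamma(D)$ consist of the users $v\notin D$ that are free in $D\cup\{v\}$. This is a rule. A chain cannot contain a member $H$ of the cover, because the last user of $H$ in the chain would not be free. So the depth is at most $T$, and $\langle p,s_\Gamma\rangle$ is the expected fraction of free users.

Conversely, take a rule of depth at most $T$. Let $\mc H$ consist of the inclusion-minimal sets that cannot be ordered into a chain. This is a $T$-cover. Suppose that $v\in\Gamma(A\setminus\{v\})$ and $v\in H\subseteq A$ for some $H\in\mc H$. By minimality, $H\setminus\{v\}$ can be ordered into a chain. By \eqref{eq:antitone}, $v$ extends that chain, which is a contradiction. So every $v\in A$ with $v\in\Gamma(A\setminus\{v\})$ is free in $A$.
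\end{proof}

Combining \eqref{eq:code_rule} with Lemmas \ref{lem:depth} and \ref{lem:covers} gives $\langle p,s\rangle\le V_T+\delta$. This proves part (1).

\subsection{Construction of the Signatures}
Let $\mc H$ be an optimal $T$-cover. Put $r=2^L$ and $d=(T+1)r-1$. Index the standard basis of $\reals^{Lr}$ as $\be_{\ell,H}$, with $\ell\in[L]$ and $H\subseteq[L]$. Define
\[
\mc K=\mathrm{span}\Big\{\sum_{\ell\in H}\be_{\ell,H}:H\in\mc H\Big\},\qquad \mc X_A=\mathrm{span}\{\be_{\ell,H}:\ell\in A,\ H\subseteq[L]\}.
\]
The generators of $\mc K$ have disjoint supports. So $\mc K\cap\mc X_A$ is spanned by the generators with $H\subseteq A$.

If $|A|\le T$, then $\dim\mc X_A\le d$. If $|A|=T+1$, then $A$ contains a member of $\mc H$, and $\mc K\cap\mc X_A\ne\{0\}$. In both cases, the image of $\mc X_A$ in $\reals^{Lr}/\mc K$ has dimension at most $d$. A generic linear map from this quotient to $\reals^d$ is injective on each of these finitely many images. We thus obtain a $d\times Lr$ matrix $\bS=[\bS_1,\dots,\bS_L]$, scaled to have operator norm one, with
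\begin{equation}\label{eq:kernel}
\ker\bS\cap\mc X_A=\mc K\cap\mc X_A\qquad\text{whenever }|A|\le T+1 .
\end{equation}

Let $\ell$ be free in such a set $A$. All $r$ coordinates of user $\ell$ vanish on the subspace \eqref{eq:kernel}. Hence, for $\bx\in\mc X_A$, each of these coordinates is a linear function of $\bS\bx$. Applying that function to $d$ channel outputs returns the coordinate plus Gaussian noise. The noise variance is at most some $\sigma_0^2\in(0,\infty)$ that does not depend on $P$ or $n$.

Let the rows of $\bX_\ell$ be codewords of length $\lfloor(n-L)/d\rfloor$ and power at most $P$. The energy of a user, including its pilot, is at most $(r/d)nP+\sqrt n$. This is below $nP$ for large $n$. The receiver can add noise to make each variance exactly $\sigma_0^2$. By the single-user coding theorem, all free users are then decoded with probability tending to one, provided that
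\[
R<R':=\frac rd\,C(P/\sigma_0^2).
\]
The other users are declared silent. Since $\Ka\le T+1$, the total error tends to $F(L)-V_T$. Finally, $r/d>1/(T+1)$, so $R'>R_{T+1}$ for all large $P$. Taking $R^+=\min\{R',R_T\}$ proves part (2). \qed

\subsection{Proof of Corollary \ref{cor:steiner}}\label{sec:proof_steiner}
Put $W=2L^T(T-1)+(N-h)^2/N$. We show that every rule of depth at most $T$ has $\langle q,s_\Gamma\rangle\le W$, and that equality is possible exactly when the Steiner system exists. The equivalence then follows from Theorem \ref{thm:cdma} and Lemma \ref{lem:covers}.

\emph{The bound.} If $s_\Gamma(K)<1$ for some $K\le T-1$, then $s_\Gamma(K)\le1-L^{-(T-1)}$. This loses at least $2L>q(T)+q(T+1)$, so $\langle q,s_\Gamma\rangle<W$. We may therefore assume that any $T-1$ distinct users form a chain.

For $|D|=T-1$, put $B(D)=[L]\setminus\Gamma(D)$ and $x(D)=|B(D)\setminus D|$. Let $D=\{\pi_1,\dots,\pi_{T-1}\}$. The event $\pi_{T+1}\in\Gamma(D\cup\{\pi_T\})$ requires $\pi_T\notin\Gamma(D)$, by the bound on the depth. It also requires $\pi_{T+1}\in\Gamma(D)$, by \eqref{eq:antitone}. With $x=x(D)$, we get
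\begin{equation}\label{eq:steiner}
s_\Gamma(T)=\E\frac{N-x}N,\qquad s_\Gamma(T+1)\le\E\frac{x(N-x)}{N(N-1)} .
\end{equation}
Since $(N-x)(N-2h+x)=(N-h)^2-(x-h)^2$, it follows that
\[
\langle q,s_\Gamma\rangle\le W-\E(x-h)^2/N .
\]

\emph{Equality gives a Steiner system.} If $\langle q,s_\Gamma\rangle=W$, then $|B(D)|=b$ for every $D$. Equality in \eqref{eq:steiner} also forces $\Gamma(D\cup\{v\})=\Gamma(D)$ for all $v\in B(D)\setminus D$. Let $D'$ be obtained by replacing one element of $D$ with such a $v$. Then $\Gamma(D')\supseteq\Gamma(D\cup\{v\})=\Gamma(D)$. These two sets have the same size, so $B(D')=B(D)$. Repeated exchanges give $B(D')=B(D)$ for every $(T-1)$-subset $D'$ of $B(D)$. The distinct sets $B(D)$ therefore form an $S(T-1,b,L)$.

\emph{A Steiner system gives equality.} Let $\mc H$ consist of the $T$-subsets of blocks, together with the $(T+1)$-sets that contain no such subset. This is a $T$-cover. In its rule, any $T-1$ users form a chain, and $B(D)$ is the block through $D$. A user outside a block is free in the presence of $T$ users from that block, because any $T-1$ of them determine the block. Hence $x\equiv h$, and \eqref{eq:steiner} holds with equality.

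\emph{Pools.} The curve $u_{m,T}$ comes from the rule with $\Gamma(D)=[m]\setminus D$ if $|D\cap[m]|<T$, and $\Gamma(D)=\emptyset$ otherwise. If $m<L$, this rule has $s_\Gamma(1)<1$. If $m=L$, it has $x\equiv0\ne h$. In both cases $\langle q,s_\Gamma\rangle<W$, so $\epsilon_T>\epsilon_{\rm St}$. \qed

\section{Conclusion and Future Work}
For a fixed population with equal peak energy constraints and large payloads, we determined how gracefully a code can degrade at loads of $T$ users and above. For unimodal activity, this gives the exact error probabilities, the $\epsilon$-capacity and the minimum energy-per-bit. In that case, i.i.d.\ Gaussian codebooks given to a suitable pool are optimal among all codes. For certain bimodal activity at high power, they are beaten by signatures built from combinatorial designs.

Three questions remain. First, the remainder in Theorem \ref{thm:converse} is small only for very large payloads, and a version that is numerically sharp at $k\approx100$ would be useful. Second, we know the optimal error outside \textbf{(A1)} and \textbf{(A2)} only in the range covered by Theorem \ref{thm:cdma}. Third, with fading or an average energy constraint, the length of a chain depends on the powers of its users. Those models call for a weighted form of Proposition \ref{prop:cone}.

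\end{document}
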